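# HOW MUCH CAN THE MLE OF A BOUNDED NORMAL MEAN BE IMPROVED WHEN THE BOUND MAY BE WRONG?

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- A normal mean θ is estimated from $X\sim\mathcal N(\theta,1)$, under squared-error loss, by estimators with values in $[-m,m]$. We ask for the largest uniform gain over the maximum likelihood estimator (mle) on $[-m,m]$ that is compatible with no loss on a wider interval $[-M,M]$. For $m$ bounded away from zero and $M-m$ large, we determine this gain up to a vanishing shift of $M$. The answer is explicit in terms of complete elliptic integrals. The gain is positive for every finite $M$. As $m\to\infty$ it has a sharp threshold: for each $\varepsilon>0$ it is asymptotic to Bickel's $\pi^2/m^2$ if $M-m\le\frac2\pi\sqrt{\log m}-\varepsilon$, and it is $o(m^{-2})$ if $M-m\ge\frac2\pi\sqrt{\log m}+\varepsilon$. The same exponent determines how flat a normal mixture with means in $[-M,M]$ can be on $[-m,m]$.

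**Key-Words:**

- *bounded normal mean; domination; elliptic integrals; misspecification; normal mixtures; robustness.*

**AMS Subject Classification:**

- 62F30, 62C15, 62F35, 31A15.

## 1. INTRODUCTION

We consider the estimation of θ from $X\sim\mathcal N(\theta,1)$ when θ is believed to lie in $D=[-m,m]$. The loss is squared error and an estimator is, throughout, a measurable function with values in $D$. The mle $\delta^{\rm mle}(X)$ is the point of $D$ nearest to $X$. The gain of an estimator δ,
$$\Delta(\theta,\delta)=R(\theta,\delta^{\rm mle})-R(\theta,\delta),$$
is defined for every real θ, whether or not the belief is correct.

Dominators of the mle on $D$ follow from results of Charras (1979), Moors (1981) and Charras and van Eeden (1991). Casella and Strawderman (1981) and Marchand and Perron (2001) give Bayes dominators for small $m$. For a half-line, Shao and Strawderman (1996) improve the mle by adding a perturbation which changes sign. Bickel (1981) shows that the minimax risk on $D$ is $1-\pi^2/m^2+o(m^{-2})$; see also Levit (1980). Dou and van Eeden (2009) compare several of these estimators and plot their risks beyond $D$, to see what happens when $m$ is misspecified. In their graphs the domination survives on a small interval outside $D$.

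That observation suggests a design question. How far outside $D$ can domination be made to survive, and how much gain is then left inside $D$? For $M>m$ put
$$G(m,M)=\sup\Big\{\inf_{\theta\in D}\Delta(\theta,\delta)\ :\ \Delta(\theta,\delta)\ge0\ \text{ for all }|\theta|\le M\Big\}.$$
We know of no earlier study of this quantity.

The dominators of Moors and of Charras fail at a distance from $D$ which is exponentially small in $m^2$. Nevertheless, $G(m,M)>0$ for every finite $M$. Our main result determines $G(m,M)$ for large $M-m$, up to a vanishing shift of $M$ and uniformly for $m$ bounded away from zero. It implies that, for large $m$, protection up to a distance just below $\frac2\pi\sqrt{\log m}$ costs nothing to first order, while protection just beyond that distance costs almost all of the gain.

The dual problem is to find a prior on $[-M,M]$ whose marginal density is as flat as possible on $D$. The closest earlier work on it is by Polyanskiy and Wu (2020). They use Gauss–Hermite quadrature to obtain mixtures which are flat near the origin up to $e^{-cM^2\log M}$, and they show that this order of the exponent is optimal on the complex unit disc. Their bounds on the exponent agree up to a constant factor, and their construction needs $M$ to exceed a constant multiple of the radius. We obtain the exact exponent on the real interval, for every ratio $m/M$.

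The results are stated in Section 2 and discussed in Section 3. Appendix A contains the proofs. They use the restricted-range idea of Mhaskar and Saff (1985), the classical hodograph method for free boundaries, Hörmander's $L^2$ estimate, and the squared-cosine profile of Bickel and Levit.

## 2. THE DOMINATORS AND THEIR GAIN

**Dominators which shrink the mle**

Call δ a shrinker if it is odd, satisfies $0\le\delta(x)\le\delta^{\rm mle}(x)$ for $x>0$, and is not almost everywhere equal to the mle. Moors' dominator equals $\min\{x,m\tanh(mx)\}$ for $x>0$, and Charras's dominator projects $X$ onto a shorter symmetric interval. Both are shrinkers. Moors' symmetry argument, applied outside $D$, limits their robustness.

**Theorem 2.1.** *If δ is a shrinker and $\theta\tanh(m\theta)\ge m$, then $\Delta(\theta,\delta)<0$. In particular, this holds when $|\theta|\ge m\coth(m^2)$.*

**The exponent**

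Let $K,E$ be the complete elliptic integrals of the first and second kind with modulus $k$, and $K',E'$ those with modulus $k'=\sqrt{1-k^2}$. For $0<m<M$, let $k\in(0,1)$ be the unique root of
$$\frac{K-E}{kK}=\frac mM, \tag{2.1}$$
and put
$$\alpha=\frac{\pi M}{2K},\qquad \beta=\frac\alpha k,\qquad J(m,M)=M\alpha K'-m\beta E'. \tag{2.2}$$
The function $J$ is homogeneous of degree two. Lemma A.1 shows that it is positive and increasing in $M$ and that, with $s=M-m$,
$$J(m,M)=\begin{cases}\dfrac{\pi^2}{4}s^2\,\big(1+O(s/M)\big)&\text{as } m/M\to1,\\[2mm] M^2\Big(\log\dfrac{2M}{m}-\dfrac12+o(1)\Big)&\text{as } m/M\to0.\end{cases} \tag{2.3}$$

**The largest robust gain**

For $\rho>0$ let $\Lambda(m,\rho)=4\kappa^2$, where $\kappa\in(0,\pi/(2m))$ solves
$$4\kappa\tan(\kappa m)=\rho. \tag{2.4}$$
This is the lowest eigenvalue of $-4\,d^2/dx^2$ on $D$ under the boundary conditions $4u'(\pm m)=\mp\rho\,u(\pm m)$. It increases with ρ. Since $(1-u\cot u)/u^2$ increases from $1/3$ to $4/\pi^2$ on $(0,\pi/2)$,
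$$\max\Big\{\frac{m^2}{\pi^2},\frac m\rho\Big\}\le\frac1{\Lambda(m,\rho)}\le\frac{m^2}{\pi^2}+\frac m\rho. \tag{2.5}$$

For large $s=M-m$ write
$$\eta=s^{-1/3}\log s,\qquad J_\pm=J(m,M\pm\eta).$$

**Theorem 2.2.** *For every $m_0>0$ there is an $s_0$ such that, for all $m\ge m_0$ and $M\ge m+s_0$,*
$$\Lambda\big(m,e^{-J_+}\big)\ \le\ G(m,M)\ \le\ \Lambda\big(m,e^{-J_-}\big).$$
*The lower bound is achieved by an odd, continuous, non-decreasing estimator whose risk is strictly less than that of the mle on all of $[-M,M]$.*

**Corollary 2.3.**

**(i)** *$G(m,M)>0$ whenever $0<m<M<\infty$. For fixed $m$ and $M\to\infty$,*
$$\log G(m,M)=-M^2\Big(\log\frac{2M}m-\frac12\Big)+o(M^2).$$

**(ii)** *Fix $\varepsilon>0$ and let $m\to\infty$. Then*
$$m^2G(m,M)\to\begin{cases}\pi^2&\text{if }\ 0<M-m\le\frac2\pi\sqrt{\log m}-\varepsilon,\\[1mm] 0&\text{if }\ M-m\ge\frac2\pi\sqrt{\log m}+\varepsilon.\end{cases}$$
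*If $M-m=c\sqrt{\log m}$ with $c>2/\pi$ fixed, then $G(m,M)=m^{-1-\pi^2c^2/4+o(1)}$.*

**(iii)** *For fixed $0<a<A$ and $n\to\infty$,*
$$\log G(a\sqrt n,A\sqrt n)=-nJ(a,A)+O(n^{1/3}\log n).$$

Part (iii) describes the mean of $n$ unit-variance observations when the assumed bound is $a$ and protection is wanted up to $A$. The largest gain in that problem is $n^{-1}G(a\sqrt n,A\sqrt n)$.

**Posterior means which imitate the mle**

Let φ and Φ be the standard normal density and distribution function. A prior ν has marginal density $p=\nu*\phi$ and posterior mean $\delta_\nu(x)=x+p'(x)/p(x)$ (see Brown (1971)). Put
$$B(m,M)=\inf_\nu\ \sup_{x\in D}|\delta_\nu(x)-x|=\inf_\nu\ \sup_{x\in D}|(\log p)'(x)|,$$
where ν ranges over the priors on $[-M,M]$.

**Theorem 2.4.** *For every $m_0>0$ there is an $s_0$ such that, for all $m\ge m_0$ and $M\ge m+s_0$,*
$$e^{-J_+/2}\le B(m,M)\le e^{-J_-/2}.$$

## 3. NUMERICAL AND ASYMPTOTIC COMPARISONS

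Table 1 is computed from (2.1) and (2.2).

**Table 1:** Values of $J(m,M)/(M-m)^2$.

| $k^2$ | .01 | .1 | .5 | .9 | $\to1$ |
|---|---|---|---|---|---|
| $m/M$ | .050 | .160 | .384 | .602 | $\to1$ |
| $J/(M-m)^2$ | 3.523 | 2.788 | 2.502 | 2.468 | $\pi^2/4\approx2.467$ |

The table and the theorems lead to the following observations.

1. The approximation $J\approx\pi^2s^2/4$ is accurate well before $m/M$ is close to 1. At $m/M=.384$ its error is less than 1.5%.

2. For $m=.5$, 1 and 1.5, the positive root of $\theta\tanh(m\theta)=m$ is about 1.04, 1.20 and 1.53. For $m=3$ it exceeds $m$ by less than $10^{-7}$. So Theorem 2.1 explains why the intervals seen by Dou and van Eeden are short.

3. The estimator of Theorem 2.2 is not a shrinker, by Theorem 2.1, yet it gains at $\theta=0$. On $(0,m)$ it therefore lies sometimes above and sometimes below the mle.

4. The mle has risk at most 1 on $D$. Below the threshold of Corollary 2.3(ii), a single estimator can therefore dominate the mle on $[-M,M]$ and be asymptotically minimax on $D$ to Bickel's second order.

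5. The uniform prior on $[-M,M]$, which gives the Pitman estimator for that interval, has $|\delta_\nu(m)-m|\sim\phi(s)$ as $s\to\infty$ with $m\ge m_0$. When also $m/M\to1$, the best priors replace the exponent $s^2/2$ by $(1+o(1))\pi^2s^2/8$. For fixed $m$, Theorem 2.4 gives
$$\log B(m,M)=-\tfrac12M^2\log(2M/m)+\tfrac14M^2+o(M^2).$$
This identifies the leading constant and the next term for the flattest mixtures on a real interval.

6. Theorems 2.2 and 2.4 are asymptotic in $M-m$. We have not computed $s_0$, our dominator is not in closed form, and we do not know the smallest possible order of η. The upper bound on $G$ uses the requirement that estimators take their values in $D$.

## APPENDIX

## A. PROOFS OF THE RESULTS IN SECTION 2

### A.1. Proof of Theorem 2.1

Put $t(x)=\theta\tanh(\theta x)$. For odd δ, combining the contributions of $x$ and $-x$ gives
$$\Delta(\theta,\delta)=\int_0^\infty\big[(\delta^{\rm mle}-t)^2-(\delta-t)^2\big]\big(\phi(x-\theta)+\phi(x+\theta)\big)\,dx.$$
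On $[0,\infty)$ the function $t$ is increasing and concave, with $t(0)=0$ and $t(m)\ge m$. Hence $t\ge\delta^{\rm mle}\ge\delta$ there, and the integral is negative. If $|\theta|\ge m\coth(m^2)$, then $\theta\tanh(m\theta)\ge|\theta|\tanh(m^2)\ge m$. □

### A.2. Proofs for the exponent

We use the following standard facts (Olver et al. (2010), Chapter 19). Legendre's relation is $KE'+EK'-KK'=\pi/2$. As $k\to0$, $K'=\log(4/k)+o(1)$. The derivatives with respect to $k$ of $kK$, $K-E$, $kK'$ and $E'$ are, respectively,
$$\frac{E}{k'^2},\qquad\frac{kE}{k'^2},\qquad\frac{K'-E'}{k'^2},\qquad\frac{k(K'-E')}{k'^2}. \tag{A.1}$$

**Lemma A.1.** *Let $0<m<M$ and $s=M-m$. Then (2.1) has a unique root, (2.3) holds, and:*

**(i)** *$s\le\alpha\le\pi s/2$ and $\alpha<\beta<\alpha M/m$.*

**(ii)** *$\partial J/\partial M=2\alpha K'\ge\pi s$.*

**(iii)** *The function*
$$q(w)=\frac{M\alpha\beta-mw^2}{w^2\,|(w^2-\alpha^2)(w^2-\beta^2)|^{1/2}}$$
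*is positive on $(\alpha,\beta)$, and*
$$\int_\alpha^\beta q\,dw=1,\qquad\int_\alpha^\beta w^2q\,dw=J,\qquad\int_\beta^\infty q\,dw=0.$$
*In particular, $\alpha^2\le J\le\beta^2$.*

**Proof:** We have
$$K-E=k^2\int_0^{\pi/2}\frac{\sin^2t\,dt}{\sqrt{1-k^2\sin^2t}}<k^2K.$$
So the left side of (2.1) is less than $k$. By (A.1) its derivative is $E\,(k^2K-K+E)/(kk'K)^2>0$, and it tends to 1 as $k\to1$. The root therefore exists, is unique and smooth in $m/M$, and satisfies $k>m/M$. Note that
$$M=\tfrac2\pi\,\beta kK,\qquad m=\tfrac2\pi\,\beta(K-E). \tag{A.2}$$

(i) The bounds on β follow from $m/M<k<1$. By (A.2),
$$s=\frac{2\alpha}\pi\int_0^{\pi/2}\frac{1-k\sin^2t}{\sqrt{1-k^2\sin^2t}}\,dt.$$
The integrand is at most 1. It is at least $\cos t$, because
$$(1-k\sin^2t)^2-\cos^2t\,(1-k^2\sin^2t)=(1-k)^2\sin^2t.$$

(ii) In the coordinates $(k,\beta)$,
$$M\,d(\alpha K')-m\,d(\beta E')=\alpha K'\,dM-\beta E'\,dm.$$
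Indeed, by (A.1) and (A.2) both sides equal $J\,d\beta/\beta+\frac2\pi\beta^2kE(K'-E')k'^{-2}dk$. Hence $dJ=2\alpha K'dM-2\beta E'dm$. Now use $K'\ge\pi/2$ and (i).

(iii) Positivity follows from $m\beta<M\alpha$. Let $d\mu=|(w^2-\alpha^2)(w^2-\beta^2)|^{-1/2}dw$. The substitution $w=\beta\sqrt{1-k'^2\sin^2t}$ and the invariance of μ under $w\mapsto\alpha\beta/w$ give
$$\int_\alpha^\beta d\mu=\frac{K'}\beta,\qquad\int_\alpha^\beta w^2d\mu=\beta E',\qquad\int_\alpha^\beta\frac{d\mu}{w^2}=\frac{E'}{\alpha^2\beta}.$$
The substitution $w=\beta/\sin t$ gives
$$\int_\beta^\infty d\mu=\frac K\beta,\qquad\int_\beta^\infty\frac{d\mu}{w^2}=\frac{K-E}{\alpha^2\beta}.$$
The three identities follow from (A.2) and Legendre's relation.

It remains to prove (2.3). By (i), $M/s\le K\le\pi/(2k')$, so $k'=O(s/M)$. Also $\pi s/2\le\beta E\le\beta(1+k')$ by (A.2), while $k\beta=\alpha\le\pi s/2$. As $s/M\to0$, both α and β are therefore $\frac\pi2s(1+O(s/M))$, and (iii) gives the first line. As $m/M\to0$ we have $k\to0$, $m/M=\frac k2(1+O(k^2))$, $\alpha=M(1+O(k^2))$ and $E'\to1$. Substitution in (2.2) gives the second line. □

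For $z=x+iy$ put
$$Q(z)=\tfrac12y^2-\tfrac12(|x|-m)_+^2,$$
so that $\max_{t\in D}|\phi(t-z)|=\phi(0)e^{Q(z)}$. The exponent $J$ enters both main theorems through the next lemma.

**Lemma A.2.** *Let $0<m<M$, $s=M-m$ and $J=J(m,M)$. There is a locally Lipschitz subharmonic function $v$ on $\mathbb C$, even in $x$ and in $y$, with these properties:*

**(i)** *$Q-v$ is non-negative and bounded, and $v$ is harmonic on $\{v<Q\}\setminus[-M,M]$.*

**(ii)** *$v=-J/2$ on $[-M,M]$, and $v(x)\le-J/2-\frac23\sqrt s\,(x-M)^{3/2}$ for real $x>M$.*

**(iii)** *The measure $\nabla^2v$ is at least the measure $\sqrt{s(M-x)}\,dx$ on the segment $[m,M]$.*

**(iv)** *$|\nabla v(z)|\le|z|+M+\beta$ almost everywhere.*

**Proof:** *Step 1: a conformal map.* For $\operatorname{Re}\tau>0$ let $S(\tau)=\sqrt{\tau^2+\alpha^2}\sqrt{\tau^2+\beta^2}$, with principal roots, and define
$$\omega(\tau)=1+\int_\tau^\infty\frac{m\sigma^2+M\alpha\beta}{\sigma^2S(\sigma)}\,d\sigma,\qquad Z(\tau)=\tau\,\omega(\tau).$$
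The function $Z$ is real on the positive axis and continuous on the closed half-plane. It satisfies $Z(0)=M$ and
$$Z(\tau)=\tau+m+O(|\tau|^{-2})\qquad\text{as }\tau\to\infty. \tag{A.3}$$
From $Z''=(\tau^2\omega')'/\tau$ we find
$$Z''(\tau)=\frac1{S(\tau)}\left(\frac{M\alpha\beta-m\alpha^2}{\tau^2+\alpha^2}+\frac{M\alpha\beta-m\beta^2}{\tau^2+\beta^2}\right), \tag{A.4}$$
where both numerators are positive.

The derivative of $w\mapsto\omega(iw)$ is $iq$ on $(0,\alpha)$, $q$ on $(\alpha,\beta)$ and $-iq$ on $(\beta,\infty)$. By Lemma A.1(iii), $\omega(i\beta)=1$ and $\omega(i\alpha)=0$. Thus $Z(iw)$ is real for $0<w<\alpha$. Since $Z$ continues analytically to a neighbourhood of 0 and is real on both axes there, $Z'(0)=0$. Together with (A.4), this gives the following boundary behaviour.

- On $[0,\infty)$, $Z$ increases from $M$ to $\infty$.
- For $0\le w\le\alpha$, $Z(iw)$ is real and strictly concave in $w$, and decreases from $M$ to 0.
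- For $\alpha\le w\le\beta$, $Z(iw)=iw\,\omega(iw)$ moves up the imaginary axis from 0 to $i\beta$.
- For $w\ge\beta$, $Z(iw)=\xi(w)+iw$, where ξ is real and strictly concave with $\xi(\beta)=0$ and $\xi(\infty)=m$. Hence ξ is increasing.

Let $\Sigma=\{y\ge\beta,\ 0\le x\le\xi(y)\}$ and let Ω be the open first quadrant with Σ removed. We have shown that $Z$ maps the boundary of the first quadrant bijectively onto $\partial\Omega$. By (A.3) and the argument principle, it maps the quadrant conformally onto Ω. Its inverse $T$ is continuous on $\overline\Omega$.

*Step 2: the function $v$.* On $\overline\Omega$ put
$$v(z)=-\frac J2-\operatorname{Re}\int_M^zT(\zeta)\,d\zeta,\qquad\text{so that}\quad\nabla v=(-\operatorname{Re}T,\ \operatorname{Im}T).$$
Since $T$ is imaginary on $[0,M]$, we have $v=-J/2$ there. Integration by parts and Lemma A.1(iii) give
$$v(i\beta)=-\frac J2+\int_\alpha^\beta w\,d\big(w\,\omega(iw)\big)=-\frac J2+\frac{\beta^2}2+\frac12\int_\alpha^\beta w^2q\,dw=Q(i\beta).$$
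On the curve $x=\xi(y)$ we have $\nabla v=(0,y)=\nabla Q$. So $v=Q$ along that curve.

Set $v=Q$ on Σ and extend $v$ evenly in $x$ and $y$. Its normal derivative vanishes on the imaginary axis and on $(M,\infty)$, so $v$ is continuously differentiable off $[-M,M]$. By Green's formula, $\nabla^2v$ is area measure on Σ and its reflections, plus $2\operatorname{Im}T(|x|)\,dx$ on $[-M,M]$. Thus $v$ is subharmonic, and it is harmonic where (i) asserts.

*Step 3: the estimates.* By (A.3), $T(z)=z-m+O(|z|^{-2})$ and $m-\xi(y)=O(y^{-2})$. Hence $\nabla(Q-v)=O(|z|^{-2})$ at infinity. Integrating along circular arcs from the imaginary axis shows that $Q-v\to0$ at infinity.

The bounded harmonic function $\operatorname{Im}(\tau-Z(\tau))$ is non-negative on the boundary of the first quadrant, and therefore inside it. So $v_y\ge y=Q_y$ for $y>0$. Thus $Q-v$ is non-increasing in $y>0$ with limit 0, which proves (i).

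By (A.2) and (A.4),
$$Z''(0)=\frac2{\pi\alpha}\,(2E-k'^2K)\le\frac2\alpha.$$
For $\tau>0$ we have $Z''(\tau)\le Z''(0)$, so $Z(\tau)\le M+\tau^2/\alpha$. Hence $T(x)\ge\sqrt{s(x-M)}$ for $x>M$, which gives (ii).

For $0\le w\le\alpha/2$ we have $Z''(iw)\le(4/3)^2Z''(0)$, so $M-Z(iw)\le4w^2/\alpha$. Let $x=Z(iw)\in[m,M]$. If $w\le\alpha/2$, this gives $2w\ge\sqrt{s(M-x)}$. If $w>\alpha/2$, the same inequality follows from $M-x\le s\le\alpha$. This proves (iii).

Finally, $Z(\tau)-\tau$ is bounded on the half-plane and has modulus at most $M+\beta$ on the imaginary axis. The maximum principle gives (iv). □

We also need, for real $x_0$ and $r>0$, the function
$$V_{x_0,r}(z)=1+\frac1{2r}\int_{x_0-r}^{x_0+r}\log\frac{|z-t|}r\,dt.$$
It is continuous and non-negative, it vanishes at $x_0$, and its Laplacian is $(\pi/r)\,dx$ on $[x_0-r,x_0+r]$. Its gradient is $O(1/r)$ on $|z-x_0|\le r/2$. Moreover,
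$$e^{V_{x_0,r}(z)}\le e\Big(1+\frac{|z-x_0|}r\Big)\ \text{ for all }z,\qquad e^{V_{x_0,r}(z)}\ge\frac{|z-x_0|}r\ \text{ if }|z-x_0|\ge2r. \tag{A.5}$$

**Conventions for A.3 and A.4.** We assume that $m\ge m_0$ and that $s=M-m$ is sufficiently large in terms of $m_0$. The letters $c,C$ denote positive constants depending only on $m_0$, and limits as $s\to\infty$ are uniform in $m$. Put
$$J_1=J(m,M-\eta/2),\qquad J_2=J(m,M+\eta/2).$$
By Lemma A.1, the corresponding values of β are at most $Cs^2$, and
$$J_-\ge s^2/2,\qquad J_1\le Cs^4,\qquad J_1-J_-\ge s\eta,\qquad J_+-J_2\ge s\eta. \tag{A.6}$$
Both $e^{-s\eta}$ and $\exp(-c\sqrt s\,\eta^{3/2})=\exp(-c(\log s)^{3/2})$ tend to zero faster than any power of $s$.

### A.3. Proofs of the upper bounds

Let $\mathcal H$ be the real Sobolev space on $D$ with norm $\|u\|^2=\sum_{j=0}^2\int_D(u^{(j)})^2$. Since $m\ge m_0$, we have $\sup_D(|u|+|u'|)\le C\|u\|$.

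**Lemma A.3.** *Let $L$ be a linear functional on $\mathcal H$ of norm at most 1, and let $H(\theta)=L(\phi(\cdot-\theta))$. Put*
$$I_{\rm in}=\int_{-M}^M|H|\,d\theta,\qquad I_{\rm out}=\int_{|\theta|>M}(|\theta|-m)^2|H|\,d\theta.$$
*Then $I_{\rm out}\le s^{-1}\big(I_{\rm in}+e^{-J_1/2}\big)$.*

**Proof:** We can write $H(z)=\sum_{j=0}^2\int_Dh_j(t)\phi^{(j)}(t-z)\,dt$ with $\sum_j\int_Dh_j^2\le1$. So $H$ is entire, and the Cauchy–Schwarz inequality gives
$$|H(z)|\le C\big(1+\operatorname{dist}(z,D)\big)^2e^{Q(z)}\le C_1e^{Q(z)+2V_{m,1}(z)} \tag{A.7}$$
with an absolute constant $C_1\ge1$.

Let $M_1=M-\eta/2$, let $v$ be the function of Lemma A.2 for $(m,M_1)$, and put $W=\sup_{\mathbb R}|H|+e^{-J_1/2}$. Consider
$$u=\log|H|-v-2V_{m,1}-\log\big(C_1We^{J_1/2}\big).$$
This function is bounded above, and it is subharmonic on $U=\{v<Q\}\setminus[-M_1,M_1]$. It is non-positive on $\{v=Q\}$ by (A.7), and on $[-M_1,M_1]$ by Lemma A.2(ii).

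We apply the extended maximum principle (Ransford (1995), Theorem 3.6.9) to each component of $U$. It states that a subharmonic function, bounded above on a domain with non-polar boundary, is non-positive if its upper limits are non-positive at all boundary points outside a polar set. Here the exceptional set is $\{\infty\}$. So $u\le0$ everywhere, and for $\theta>M$
$$|H(\theta)|\le CW(\theta-m)^2\exp\big(-c\sqrt s\,(\theta-M_1)^{3/2}\big).$$
The same argument applies to $H(-z)$. Since $M-M_1=\eta/2$, integration gives
$$I_{\rm out}\le Cs^4\exp\big(-c(\log s)^{3/2}\big)\,W. \tag{A.8}$$

The Fourier transform of $H$ satisfies $|\hat H(t)|\le I_{\rm in}+I_{\rm out}$ and $|\hat H(t)|\le e^{-t^2/2}\sum_j|t|^j|\hat h_j(t)|$. Use the first bound for $|t|\le t_0$, and the second, with Cauchy–Schwarz and Plancherel's identity, for $|t|>t_0$. This gives
$$\sup_{\mathbb R}|H|\le t_0(I_{\rm in}+I_{\rm out})+Ce^{-t_0^2/4}.$$
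With $t_0=\sqrt{2J_1}\le Cs^2$ we obtain $W\le Cs^2(I_{\rm in}+I_{\rm out}+e^{-J_1/2})$. Substitution in (A.8) proves the lemma. □

**Lemma A.4.** *Let $\kappa\in[0,\pi/(2m))$ satisfy $\rho=4\kappa\tan(\kappa m)\le e^{-s}$, and let $p_0(x)=\cos^2(\kappa x)/\cos^2(\kappa m)$. There is a finite positive measure ν on $[-M,M]$ with $\nu(D)\ge m/2$ and $\|\nu*\phi-p_0\|\le e^{-J_1/2}$.*

**Proof:** The function
$$f(\theta)=\frac{1+e^{2\kappa^2}\cos(2\kappa\theta)}{2\cos^2(\kappa m)}$$
satisfies $f*\phi=p_0$. We have $\kappa^2\le\rho/(4m)\le Ce^{-s}$, and so
$$|f-p_0|\le2\kappa^2\sec^2(\kappa m)=2\kappa^2+\rho^2/8.$$
On $D$, $p_0\ge1$. For $d=|\theta|-m\ge0$,
$$\Big|\frac{\cos\kappa\theta}{\cos\kappa m}-1\Big|=\big|\cos\kappa d-1-\tan(\kappa m)\sin\kappa d\big|\le(\kappa+\rho/4)\,d.$$
It follows that $f\ge\frac12$ on $[-M,M]$, and that $|f(\theta)|\le(|\theta|-m)^2$ for $|\theta|>M$.

Let $\nu_0$ be one quarter of Lebesgue measure on $D$. Let $\mathcal C\subset\mathcal H$ be the convex set of the functions $\nu*\phi$ with $\nu\ge\nu_0$ finite and carried by $[-M,M]$. Suppose that the distance from $p_0$ to $\mathcal C$ is at least $\varepsilon=e^{-J_1/2}$. Then some $L$ of norm 1 satisfies $L(p)\ge L(p_0)+\varepsilon$ for all $p\in\mathcal C$.

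Arbitrarily large point masses may be added to $\nu_0$, so the corresponding $H$ is non-negative on $[-M,M]$. By Lemma A.3,
$$\tfrac14I_{\rm in}\ge L(\nu_0*\phi)\ge\int_{\mathbb R}fH\,d\theta+\varepsilon\ge\tfrac12I_{\rm in}-s^{-1}(I_{\rm in}+\varepsilon)+\varepsilon.$$
This is impossible for $s>4$. □

**Proof of the upper bound in Theorem 2.4:** Take $\kappa=0$ in Lemma A.4. Then $\sup_D|p'/p|\le Ce^{-J_1/2}\le e^{-J_-/2}$ by (A.6). Normalizing ν does not change $p'/p$. □

In both halves of the proof of Theorem 2.2 we choose a value of ρ, define κ by (2.4), and write $\lambda=\Lambda(m,\rho)$ and $\gamma(x)=-2\kappa\tan(\kappa x)$. Then, on $D$,
$$-2\gamma'-\gamma^2=\lambda,\qquad|\gamma|\le\rho/2,\qquad\gamma(\pm m)=\mp\rho/2. \tag{A.9}$$

**Proof of the upper bound in Theorem 2.2:** Take $\rho=e^{-J_-}/16$ and $\varepsilon=e^{-J_1/2}$, so that $\varepsilon^2=o(\rho)$ by (A.6). Let ν be given by Lemma A.4, and put $p=\nu*\phi$ and $b=p(m)+p(-m)$. Then $p\ge\frac12$ on $D$ and $b\ge1$. For every estimator δ,
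$$\int\Delta(\theta,\delta)\,d\nu(\theta)=\int_{\mathbb R}\big[(\delta^{\rm mle}-\delta_\nu)^2-(\delta-\delta_\nu)^2\big]\,p\,dx. \tag{A.10}$$

By (A.9) and an integration by parts, the contribution of $D$ is at most
$$\int_D\frac{p'^2}p=\int_D(2\gamma p'-\gamma^2p)+\int_D\frac{(p'-\gamma p)^2}p\le\lambda\int_Dp-\rho b+C\varepsilon^2.$$
For the last term we used $p_0'=\gamma p_0$ and $\|p-p_0\|\le\varepsilon$.

For $x>m$ the integrand in (A.10) is at most $(m-\delta_\nu)_+^2\,p$, because $\delta\le m$. The posterior mean is non-decreasing. So the set $\{x>m:\delta_\nu(x)<m\}$ is empty or is an interval starting at $m$. On it,
$$m-\delta_\nu(x)\le|p'(m)|/p(m)\qquad\text{and}\qquad(\log p)'(x)\le-(x-m).$$
The contribution of $x>m$ is therefore at most $\sqrt{\pi/2}\;p'(m)^2/p(m)\le C(\rho+\varepsilon)^2$. The same bound holds for $x<-m$.

Consequently, if $\Delta(\cdot,\delta)\ge0$ on $[-M,M]$, then
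$$\nu(D)\inf_D\Delta(\cdot,\delta)\le\lambda\int_Dp-\tfrac34\rho b. \tag{A.11}$$

Suppose first that $m\ge2$. The inequality $\Phi(-d)\le\sqrt{\pi/2}\,\phi(d)$ for $d\ge0$ gives $\int_Dp\le\nu(D)+\sqrt{\pi/2}\;b$. Also $\lambda\le\rho/m\le\rho/2$. So the right side of (A.11) is at most $\lambda\nu(D)$, and $G\le\lambda\le\Lambda(m,e^{-J_-})$.

If $m<2$, then $p\le2$ on $D$. Since $\nu(D)\ge m/2$, (A.11) and (2.5) give
$$G\le8\lambda\le\frac{e^{-J_-}}{2m}\le\Lambda(m,e^{-J_-}).\qquad\square$$

### A.4. Proofs of the lower bounds

We use the following case of Theorem 4.4.2 of Hörmander (1990). If ψ is subharmonic on $\mathbb C$, $x_0\in\mathbb C$ and $\int|f|^2e^{-\psi}<\infty$, then the equation $\partial u/\partial\bar z=f$ has a solution with
$$\int|u|^2e^{-\psi}(1+|z-x_0|^2)^{-2}\le C\int|f|^2e^{-\psi}. \tag{A.12}$$
The integrals are with respect to area, and $C$ is absolute.

The next lemma gives a function with negative integral whose expectation is nevertheless non-negative for every $\theta\le M$. Put $\ell=2\min\{m,s^3\}$ and $I=[m-\ell,m]\subset D$.

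**Lemma A.5.** *There is a continuous real function $h$, vanishing outside $I$, such that*
$$\int h\,dx=-1,\qquad\sup|h|\le s^Ce^{J_2/2},\qquad\mathbb E_\theta h(X)\ge0\ \text{ for all }\theta\le M.$$

**Proof:** We may assume that $m\le s^3$, so that $I=D$. Otherwise we construct $h$ for the pair $(s^3,s^3+s)$ and translate it by $m-s^3$. By (2.3), the two values of $J_2$ involved differ by $O(1)$.

*Step 1: a weight which peaks just beyond $M$.* Let $v$ be the function of Lemma A.2 for $(m,M+\eta/2)$. Put
$$x_0=M+\frac\eta4,\qquad r=\frac\eta{12},\qquad N=\frac{\sqrt s\,r^{3/2}}\pi,\qquad\psi=v+\frac{J_2}2-NV_{x_0,r}.$$
On $[x_0-r,x_0+r]$, Lemma A.2(iii) gives $\nabla^2v\ge\sqrt{sr}\,dx=(N\pi/r)\,dx$. So ψ is subharmonic. Since $N=c(\log s)^{3/2}$, the quantity $2^{-N}$ tends to zero faster than any power of $s$.

By Lemma A.2(iv), $|\nabla v(z)|\le Cs^3(1+|z-x_0|)$. Both $v+J_2/2$ and ψ vanish at $x_0$, and so both are at most 1 in modulus on the disc $|z-x_0|\le s^{-4}$.

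*Step 2: an entire function.* Let χ be a smooth cut-off supported in that disc, equal to 1 on the concentric disc of half the radius, with $|\nabla\chi|\le Cs^4$. Apply (A.12) to $f=(z-x_0)^{-1}\partial\chi/\partial\bar z$, and put $F=\chi-(z-x_0)u$. Then $F$ is entire. Since $u$ is holomorphic near $x_0$, we have $F(x_0)=1$. Moreover,
$$\int|F|^2e^{-\psi}(1+|z-x_0|^2)^{-3}\le s^C.$$

Apply the mean value inequality to $|F|^2$ on the disc with centre $z$ and radius $s^{-4}/(1+|z-x_0|)$. On this disc $v$ differs from $v(z)$ by at most 1, and $e^{-NV_{x_0,r}}\le1$. If $|z-x_0|\ge3r$, then (A.5) improves the last bound to $2^{-N}(3r/|z-x_0|)^N$. The weight and the area of the disc together contribute a factor $s^C(1+|z-x_0|)^8$. As $N\ge12$ and $3r\le1$, we obtain
$$|F(z)|^2\le s^C(1+|z-x_0|)^{-4}e^{v(z)+J_2/2}\times\begin{cases}1&\text{for all }z,\\2^{-N}&\text{if }|z-x_0|\ge3r.\end{cases} \tag{A.13}$$

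Define the entire function
$$H(z)=(M-z)\,F(z)\,\overline{F(\bar z)}.$$
It is non-negative on $(-\infty,M]$ and non-positive on $[M,\infty)$. On the real line $v+J_2/2\le0$, and $x_0-M=3r$. So (A.13) gives $\int_{-\infty}^MH\le s^C2^{-N}$.

On $|z-x_0|\le s^{-4}$ we have $|F|\le s^C$. By Cauchy's estimate, $|F|\ge\frac12$ on an interval of length $s^{-C}$ around $x_0$. Thus $\int_M^\infty H\le-s^{-C}$ and, with a larger $C$,
$$\int_{\mathbb R}H\,d\theta\le-s^{-C}. \tag{A.14}$$

*Step 3: deconvolution.* For real $x$ and σ put
$$h_0(x)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}H(\sigma+iy)\,e^{(\sigma+iy-x)^2/2}\,dy.$$
By (A.13) and $v\le Q$, the integrand is bounded in modulus by
$$s^Ce^{J_2/2}(1+|y|)^{-3}\exp\big\{\tfrac12(\sigma-x)^2-\tfrac12(|\sigma|-m)_+^2\big\}.$$
Hence $h_0$ is continuous and, by Cauchy's theorem, does not depend on σ. It is real because $H(\bar z)=\overline{H(z)}$.

The choice $\sigma=x$ gives $|h_0|\le s^Ce^{J_2/2}$. Letting $\sigma\to\pm\infty$ gives $h_0(x)=0$ for $\pm x>m$. With $\sigma=0$, Fourier inversion gives $H(iy)=\int h_0(x)\phi(x-iy)\,dx$. So $H=h_0*\phi$ everywhere, and $\int h_0=\int H$. By (A.14), the function $h=h_0/|\int h_0|$ has the required properties. □

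**Proof of the lower bound in Theorem 2.4:** Let ν be a prior on $[-M,M]$, let $p=\nu*\phi$, and put $\varepsilon=\sup_D|p'/p|$. On $I$ we have $|p/p(m)-1|\le e^{\ell\varepsilon}-1$. Therefore
$$0\le\frac1{p(m)}\int\mathbb E_\theta h(X)\,d\nu(\theta)=\int_Ih\,\frac p{p(m)}\le-1+\ell\,\sup|h|\,\big(e^{\ell\varepsilon}-1\big).$$
It follows that $\varepsilon\ge s^{-C}e^{-J_2/2}$, which is at least $e^{-J_+/2}$ by (A.6). □

**Proof of the lower bound in Theorem 2.2:** Let $c_0=\Phi(2m_0)-\frac12$ and take $\rho=2e^{-J_+}/c_0$. Put $h_1=h+(2\ell)^{-1}1_I$, so that $\int h_1=-\frac12$. Define
$$g(x)=\gamma(x)-\rho\int_{-x}^xh_1(t)\,dt\quad\text{for }x\in D,\qquad g(x)=0\quad\text{for }x\notin D.$$
The function $g$ is odd, and $g(\pm m)=0$ by (A.9). By (A.6), (A.9) and Lemma A.5, $|g'|<1$ almost everywhere. Hence
$$\delta=\delta^{\rm mle}+g$$
is odd, continuous and non-decreasing, and takes its values in $D$. Stein's (1981) integration by parts gives, for all real θ,
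$$\Delta(\theta,\delta)=\mathbb E_\theta\big[-2(X-\theta)g(X)-g(X)^2\big]=\mathbb E_\theta\big[-2g'(X)-g(X)^2\big].$$

By (A.9), almost everywhere on $D$,
$$-2g'-g^2=\lambda+\gamma^2-g^2+\frac\rho\ell\big(1_I(x)+1_I(-x)\big)+2\rho\big(h(x)+h(-x)\big).$$
On $D\setminus(I\cup-I)$ we have $g=\gamma$. On $I\cup-I$, (A.6) gives $g^2\le\rho^2s^Ce^{J_2}\le\rho/(2\ell)$. For $|\theta|\le M$, both $\mathbb E_\theta h(X)$ and $\mathbb E_\theta h(-X)$ are non-negative. So, for $|\theta|\le M$,
$$\Delta(\theta,\delta)\ge\lambda P_\theta(X\in D)+\frac\rho{2\ell}\big(P_\theta(X\in I)+P_\theta(-X\in I)\big)>0. \tag{A.15}$$

Now let $\theta\in D$, and suppose first that $m\ge s^4$. Then $\rho/(2\ell)\ge2\rho/m\ge2\lambda$. By the monotone likelihood ratio, $P_\theta(X>m)/P_\theta(X\in I)$ increases with θ. At $\theta=m$ it equals $1/(2\Phi(\ell)-1)\le2$. The same argument applies at the left endpoint, so (A.15) gives
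$$\Delta(\theta,\delta)\ge\lambda\ge\Lambda(m,e^{-J_+}).$$

If $m<s^4$, then $\lambda\ge\rho/(2m)$ by (2.5), and $P_\theta(X\in D)\ge c_0$. So
$$\Delta(\theta,\delta)\ge e^{-J_+}/m\ge\Lambda(m,e^{-J_+}).\qquad\square$$

### A.5. Proof of Corollary 2.3

By its definition, $G(m,M)$ is non-increasing in $M$. Theorem 2.2 and (2.5) give, for $m\ge m_0$ and $s\ge s_0$,
$$\max\Big\{\frac{m^2}{\pi^2},\,me^{J_-}\Big\}\le\frac1{G(m,M)}\le\frac{m^2}{\pi^2}+me^{J_+}. \tag{A.16}$$

(i) Take $m_0=m$. Positivity holds for large $M$ by (A.16), and hence for all $M$. The expansion follows from the second line of (2.3).

(ii) When $s$ is of order $\sqrt{\log m}$, (2.3) gives $J_\pm=\frac{\pi^2}4(s\pm\eta)^2+o(1)$, with $\eta\to0$.

For $s=\frac2\pi\sqrt{\log m}+\varepsilon$ this yields $e^{J_-}/m\to\infty$, so $m^2G\to0$. For $s=\frac2\pi\sqrt{\log m}-\varepsilon$ it yields $e^{J_+}/m\to0$, so $m^2G\to\pi^2$. Monotonicity extends the first conclusion to all larger $s$, and gives $\liminf m^2G\ge\pi^2$ for all smaller $s$.

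The mle has risk at most 1 on $D$, so $1-G(m,M)$ is at least the minimax risk on $D$. By Bickel (1981) that risk is $1-\pi^2/m^2+o(m^{-2})$, whence $\limsup m^2G\le\pi^2$. The last assertion follows from (A.16) with $J_\pm=(\pi^2c^2/4+o(1))\log m$.

(iii) Here $\eta=O(n^{-1/6}\log n)$. Since $J$ is smooth and homogeneous of degree two,
$$J_\pm=nJ\big(a,A\pm\eta/\sqrt n\big)=nJ(a,A)+O(n^{1/3}\log n).$$
Now apply (A.16). □
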